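# On the Necessity of the Local Error Bound for Superlinear Convergence of Trust Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A local error bound is known to be sufficient for the superlinear convergence of suitable trust region methods at singular solutions. We prove converse results for objectives with Lipschitz Hessian.

First, let the solution set be super-regular, for example convex or a manifold. Suppose that from every point near a minimizer some trust region step, of length at most proportional to the distance to the solution set, multiplies this distance by at most a fixed $q<1/2$. Then the error bound holds. The constant $1/2$ is sharp, and the same result holds for nonlinear equations.

Second, consider the method of Zhang, Wu and Zhang with exact Hessian, radius $\|g\|^\gamma$ and regularization $\|g\|^\rho$, applied to convex objectives. If $\max\{\gamma,1-\rho\}>1/2$, it is locally superlinearly convergent if and only if the error bound holds. Below this threshold the equivalence fails. For a regularized Newton method with $\rho<1/2$, the equivalence holds for all real analytic objectives.

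Finally, we construct a polynomial system with an isolated singular root, where the error bound fails, to which Newton's method converges Q-quadratically from every nearby point.

**Keywords** Trust region method · Local error bound · Superlinear convergence · Singular solution · Necessary condition

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x) \tag{1}$$

near a local minimizer $x^*$. Write $g=\nabla f$ and $G=\nabla^2f$. We assume that $f$ is LC², that is, $G$ is Lipschitz continuous near $x^*$ with a constant $L>0$. Let $X$ be the set of points of a small closed ball around $x^*$ at which $f=f(x^*)$.

Some results also cover the system

$$H(x)=0, \tag{2}$$

where $H:R^n\to R^m$ has a Lipschitz continuous Jacobian. In that case $x^*$ is a zero of $H$, and $X$ is the set of zeros in the ball. For problem (1) we put $H=g$. In both cases $r(x)=\mathrm{dist}(x,X)$.

**Definition 1.1** The *local error bound* holds at $x^*$ if there is $\bar c>0$ such that $\|H(x)\|\ge\bar c\,r(x)$ for all $x$ near $x^*$.

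Yamashita and Fukushima [17] showed that this condition can replace nonsingularity in the analysis of the Levenberg–Marquardt method. It was then used for regularized Newton methods [8, 15], for cubic regularization [12, 18], and for trust regions with truncated conjugate gradients [13]. Hölderian error bounds have also been used; see [6].

Zhang, Wu and Zhang [19] gave a trust region method whose radius is a power of $\|g\|$ and which converges superlinearly under the error bound. Their motivation was to identify the class of functions on which trust region methods converge superlinearly. The results just cited show that this class is large, but they do not say where it ends.

Less is known in the other direction. Under additional conditions on higher derivatives, such as 2-regularity, Newton-type methods converge linearly to a singular solution from suitable regions [3, 4, 5, 11]. These theorems do not cover an arbitrary failure of the error bound. For general fixed point iterations, linear convergence implies an error bound in terms of the step length [9]. For a Newton step this does not give Definition 1.1, because the step can be much longer than the gradient.

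The purpose of this paper is to prove converse theorems and to find their limits.

- **Uniform rates (Theorem 2.1).** If $X$ is super-regular, a one-step contraction of $r$ by a factor $q<1/2$, with steps of length $O(r)$, forces the error bound. This holds for every choice of radius and for the usual subproblem solvers. With Lipschitz third derivatives, $q<2/3$ suffices. Both constants are sharp.
- **Individual sequences (Theorems 3.2 and 4.1).** Above an explicit threshold on its parameters, the method of [19] is locally superlinearly convergent on a convex function exactly when the error bound holds. No uniformity of the rate is assumed. The threshold is sharp, and the parameters recommended in [19] lie above it.
- **Nonconvex functions (Theorem 3.3).** The same equivalence holds for a regularized Newton method with exponent $\rho<1/2$ at every local minimizer of a real analytic function, whatever the shape of $X$.
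- **Quadratic convergence without an error bound (Theorem 4.2).** Newton's method can converge Q-quadratically from every nearby point to an isolated singular root of a polynomial system. Thin exceptional sets of fast orbits at a multiple root were found in [16]. We know of no earlier polynomial example in which they fill a neighborhood.

Section 2 describes the class of steps and treats uniform rates. Section 3 treats superlinear convergence of individual sequences. Section 4 contains the two counterexamples, and Section 5 concludes.

Norms are Euclidean, and $c,C$ denote positive constants which may change from line to line. The symbol $\nu$ records smoothness. We may always take $\nu=1$. We may take $\nu=2$ for problem (1) if $f$ has Lipschitz continuous third derivatives near $x^*$.

## 2 Algorithm Model and Uniform Rates

We use only one property of the step.

**Definition 2.1** Let $\eta\ge0$. A vector $d$ is an *$\eta$-admissible step* at $x$ if

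$$H(x)^T\big(H(x)+H'(x)d\big)\ge-\eta\|H(x)\|^2, \tag{3}$$

and $d=0$ whenever $H(x)=0$.

The following steps are admissible at any point with $H(x)\ne0$.

(a) Let $d$ minimize $g^Td+\frac12d^T(G+\mu I)d$ subject to $\|d\|\le\Delta$ and $d\in V$. Here $\mu\ge0$, $\Delta>0$, and $V$ is any subspace containing $g$. The projection of $g+Gd$ onto $V$ equals $-\lambda d$ for some $\lambda\ge0$, and comparison with $-d$ gives $g^Td\le0$. Hence $g^T(g+Gd)=-\lambda g^Td\ge0$, and $d$ is 0-admissible. This covers exact, Cauchy and Lanczos steps. The same argument applies to cubic regularization.

(b) The 0-admissible steps form a convex set containing $0$, so damped Newton steps and dogleg steps are 0-admissible. So are truncated conjugate gradient steps [14], since every search direction $v$ after the first satisfies $g^TGv=0$.

(c) A Levenberg–Marquardt step for (2) satisfies $H+H'd=\lambda(H'H'^T+\lambda I)^{-1}H$ and is 0-admissible.

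(d) An inexact Newton step with $\|H+H'd\|\le\eta\|H\|$ is $\eta$-admissible. So is a step of type (a) computed with a symmetric matrix $B$ in place of $G$, provided that $\|(B-G)d\|\le\eta\|g\|$.

Following [7], we call $X$ *super-regular* at $x^*$ if, for every $\epsilon>0$,

$$(x-\bar x)^T(y-\bar x)\le\epsilon\|x-\bar x\|\,\|y-\bar x\|$$

whenever $x\in R^n$ and $y\in X$ are close enough to $x^*$ and $\bar x$ is a point of $X$ nearest to $x$. Convex sets and $C^1$ manifolds are super-regular. In particular, the condition is automatic if $f$ is convex or if $X=\{x^*\}$.

**Assumption 2.1** (i) $X$ is super-regular at $x^*$.

(ii) There are $\eta\ge0$, $q\in[0,1)$ and $\Lambda>0$ such that every $x$ near $x^*$ has an $\eta$-admissible step $d$ with

$$\|d\|\le\Lambda r(x),\qquad r(x+d)\le q\,r(x). \tag{4}$$

The step need not depend continuously on $x$, and it may be chosen with full knowledge of the problem. If $X=\{x^*\}$, the first inequality in (4) follows from the second.

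We first derive a Hölderian error bound. The proof minimizes over a cone-like set, in the spirit of Ekeland's variational principle.

**Lemma 2.1** *Suppose that Assumption 2.1 holds and that $p>(1+\eta)/(1-q)$. Then*

$$\|H(x)\|\ge c\,r(x)^p\quad\text{for all } x \text{ near } x^*. \tag{5}$$

*Proof* Choose $b<1-q$ with $pb>1+\eta$. Let $x\notin X$ be near $x^*$, let $d$ satisfy (3) and (4), and write $r=r(x)$. Let $\bar x$ and $y$ be any points of $X$ nearest to $x$ and $x+d$, respectively. Then $\|y-\bar x\|\le(\Lambda+2)r$, and

$$(x-\bar x)^Td=(x-\bar x)^T(x+d-y)+(x-\bar x)^T(y-\bar x)-r^2\le\big(q+\epsilon(\Lambda+2)-1\big)r^2 .$$

Hence there is a closed ball $U$ around $x^*$ such that $(x-\bar x)^Td\le-br^2$ for all $x\in U\setminus X$ and all nearest points $\bar x$. In particular $d\neq0$, so $H\ne0$ on $U\setminus X$.

For $t>0$, let $y_t\in X$ be nearest to $x-td$. Then

$$r(x-td)^2\ge r^2-2t\,d^T(x-y_t).$$

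Every cluster point of $y_t$ as $t\downarrow0$ is nearest to $x$. Together with (3), this gives

$$r(x-td)\ge(1+bt)\,r-o(t),\qquad \|H(x-td)\|\le\big(1+(1+\eta)t\big)\|H(x)\|+o(t). \tag{6}$$

Thus $\psi=\|H\|/r^p$ satisfies $\psi(x-td)<\psi(x)$ for small $t>0$.

Put $K=2\Lambda/b$, and choose $\delta>0$ so that $U$ contains the ball of radius $(K+1)\delta$ around $x^*$. Given $x_0\notin X$ with $\|x_0-x^*\|<\delta$, define

$$S=\{x:\ \|x-x_0\|\le K(r(x)-r(x_0)),\ r(x)\le\delta\}.$$

This set is compact, contains $x_0$, and lies in $U\setminus X$. Let $x$ minimize $\psi$ on $S$. If $r(x)<\delta$, then (4) and (6) give $x-td\in S$ for small $t>0$, contradicting minimality. Hence $r(x)=\delta$, and

$$\psi(x_0)\ge\min\{\psi(y):y\in U,\ r(y)=\delta\}>0 .$$

The right-hand side does not depend on $x_0$. □

To improve the exponent in (5), we use the Lyapunov–Schmidt reduction. Let $N=\ker H'(x^*)$. Let $Q$ and $P$ be the orthogonal projectors onto $N$ and onto the range of $H'(x^*)$, respectively. The map $x\mapsto(PH(x),Q(x-x^*))$ is a local diffeomorphism at $x^*$. For small $z\in N$, let $\xi(z)$ be the preimage of $(0,z)$, and put

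$$R(z)=H(\xi(z)).$$

The maps $\xi$ and $R$ are as smooth as $H$. Since $R=(I-P)R$, we have $R'(0)=0$. Every zero of $H$ near $x^*$ has the form $\xi(z)$.

The equivalence of (i) and (iii) below is essentially known [2, 12]. What we need is that (ii) already suffices.

**Lemma 2.2** *The following statements are equivalent.*

(i) *The local error bound holds at $x^*$.*

(ii) *Inequality (5) holds for some $p<\nu+1$.*

(iii) *$R$ vanishes near $0$.*

*In this case $X$ is a $C^1$ manifold near $x^*$.*

*Proof* Clearly (i) implies (ii).

Suppose that (iii) holds. Then $\xi(z)\in X$ for all small $z$; for problem (1), this is because $f\circ\xi$ has zero derivative. So $X$ coincides near $x^*$ with the image of $\xi$, and

$$r(x)\le\|x-\xi(Q(x-x^*))\|\le C\|PH(x)\|.$$

This proves (i) and the last assertion.

Suppose now that (ii) holds, and let $Z=R^{-1}(0)$. By (5), all zeros of $H$ near $x^*$ belong to $X$. Since $Q$ is nonexpansive, (5) also gives

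$$\|R(z)\|\ge c\,\mathrm{dist}(z,Z)^p \tag{7}$$

for small $z$. Let $\bar z\in Z$ be small, and put $a=\|R'(\bar z)\|$. We claim that

$$\|R'(z)-R'(\bar z)\|\le a/8+K\|z-\bar z\|^\nu \tag{8}$$

for small $z$, with $K>0$ independent of $\bar z$.

For $\nu=1$ this is Lipschitz continuity. For $\nu=2$, the function $\varphi=f\circ\xi-f(x^*)$ is nonnegative and vanishes at $\bar z$. Its gradient is $R$, because $Pg(\xi(z))=0$. Thus $\varphi$ has Lipschitz third derivatives. Taylor expansion of $\varphi(\bar z\pm te)\ge0$, for unit vectors $e$, gives

$$|D^3\varphi(\bar z)[e,e,e]|\le 3a/t+Ct .$$

Take $t=\sqrt a$, or let $t\downarrow 0$ if $a=0$. We obtain $\|R''(\bar z)\|\le C\sqrt a$. The left-hand side of (8) is therefore at most $C(\sqrt a\|z-\bar z\|+\|z-\bar z\|^2)$, and (8) follows.

Suppose that $a>0$, and define $t$ by $K(2t)^\nu=a/8$. Since $R'(0)=0$, both $a$ and $t$ tend to zero with $\bar z$. Choose unit vectors $e,\ell$ with $\ell^TR'(\bar z)=ae^T$. On the ball of radius $2t$ around $\bar z$ we have $\|R'-R'(\bar z)\|\le a/4$. Hence every $y\in Z$ in this ball satisfies $|e^T(y-\bar z)|\le t/2$. It follows that

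$$\mathrm{dist}(\bar z+te,Z)\ge t/2,\qquad \|R(\bar z+te)\|\le\tfrac54at=Ct^{\nu+1}.$$

For small $t$ this contradicts (7).

Therefore $R'=0$ at all points of $Z$ near $0$. Now (8) gives $\|R(z)\|\le K\,\mathrm{dist}(z,Z)^{\nu+1}$. Comparing with (7), we find $\mathrm{dist}(z,Z)=0$ for all small $z$. □

The next lemma is the known sufficiency estimate [8, 15, 19], included for completeness. For $0<\rho\le1$, define

$$d=-(G+\lambda I)^{-1}g,\qquad \lambda=\max\{0,-\lambda_{\min}(G)\}+\|g\|^\rho, \tag{9}$$

with $d=0$ if $g=0$. When $g\neq0$, this is the exact trust region step for the radius $\|d\|$.

**Lemma 2.3** *If the local error bound holds for (1), then the step (9) satisfies $\|d\|\le Cr(x)$ and $r(x+d)\le Cr(x)^{1+\rho}$ for all $x$ near $x^*$.*

*Proof* Let $r=r(x)>0$, let $\bar x\in X$ be nearest to $x$, and put $\mu=\|g\|^\rho\ge\bar cr$. Since $G(\bar x)$ is positive semidefinite, $\lambda\le Lr+\mu\le C\mu$. The vector $e=g-G(x)(x-\bar x)$ has norm at most $Lr^2/2$, and

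$$d=-(x-\bar x)+(G+\lambda I)^{-1}\big(\lambda(x-\bar x)-e\big).$$

As $\|(G+\lambda I)^{-1}\|\le1/\mu$, we get $\|d\|\le Cr$. Finally,

$$\bar c\,r(x+d)\le\|g(x+d)\|\le\lambda\|d\|+\tfrac L2\|d\|^2\le Cr^{1+\rho}.\qquad\square$$

**Theorem 2.1** *For problem (1) or (2), the following statements are equivalent.*

(i) *The local error bound holds at $x^*$.*

(ii) *$X$ is super-regular at $x^*$, and every $x$ near $x^*$ has a 0-admissible step with $\|d\|\le Cr(x)$ and $r(x+d)\le Cr(x)^2$.*

(iii) *Assumption 2.1 holds with*

$$q<\frac{\nu-\eta}{\nu+1}. \tag{10}$$

*Proof* Suppose that (i) holds. By Lemma 2.2, $X$ is a manifold near $x^*$, hence super-regular. For (1), statement (ii) follows from Lemma 2.3 with $\rho=1$.

For (2) we follow [17] and let $d$ minimize $\|H+H'd\|^2+\|H\|^2\|d\|^2$. Comparison with the step to a nearest solution bounds the minimum by $Cr^4+\|H\|^2r^2$. Hence $\|d\|\le Cr$ and $\|H(x+d)\|\le Cr^2$, which gives (ii).

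Clearly (ii) implies (iii). Finally, (10) means that $(1+\eta)/(1-q)<\nu+1$. So (iii) implies (i) by Lemmas 2.1 and 2.2. □

**Remark** (i) With $\eta=0$, the bound (10) is $q<1/2$ for $\nu=1$ and $q<2/3$ for $\nu=2$. Thus, on a super-regular solution set, either a quadratic one-step estimate is attainable, or no choice of radius gives (4) with $q<1/2$.

(ii) The bound (10) is sharp. For $f(x)=|x|^{\nu+2}$ the error bound fails. For $\eta\le\nu$, the step $d=-(1+\eta)x/(\nu+1)$ is $\eta$-admissible and gives $q=(\nu-\eta)/(\nu+1)$.

(iii) Super-regularity cannot be omitted. Let $f(x,y)=x^2y^2$, for which the error bound fails at the origin. By symmetry, consider $0<y\le x$. Let $t$ be the positive root of $2xt^2+y^2t=xy^2$; then $t\le\min\{y,x/2\}$. For $d=(t,-y)$ and $\lambda=4xt$ we have $(G+\lambda I)d=-g$. The inequality $t\le x/2$ makes $G+\lambda I$ positive semidefinite. So $d$ is an exact trust region step, has length at most $2r$, and lands in $X$.

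## 3 Superlinear Convergence

Theorem 2.1 concerns an estimate valid at all points of a neighborhood. Superlinear convergence of every sequence is a weaker requirement, because each sequence may take finitely many slow steps. We now study this notion for problem (1). A sequence that stops is continued as a constant sequence.

**Definition 3.1** A method is *locally superlinearly convergent* at $x^*$ if, for every neighborhood $U$ of $x^*$, each sequence started close enough to $x^*$ stays in $U$ and satisfies

$$\|x_{k+1}-x_\infty\|\le\epsilon_k\|x_k-x_\infty\|$$

for some $x_\infty\in X$ and some $\epsilon_k\to0$. Both may depend on the sequence.

We consider two methods. The first is that of [19], with exact Hessians and $\mu_k=\|g_k\|^\rho$. The second is a regularized Newton method of the kind studied in [15], with unit steps.

**Algorithm 3.1** Step 0. Choose $x_0$, numbers $\alpha,\eta_0,\gamma\in(0,1)$, and $\rho\in(0,1]$. Set $k=0$.

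Step 1. If $g_k=0$, stop. Otherwise set $\Delta=\|g_k\|^\gamma$.

Step 2. Let $d$ minimize $\Phi_k(d)=g_k^Td+\frac12d^T(G_k+\|g_k\|^\rho I)d$ subject to $\|d\|\le\Delta$.

Step 3. If $f(x_k+d)-f(x_k)\le\eta_0\Phi_k(d)$, set $x_{k+1}=x_k+d$, increase $k$ by one and go to Step 1. Otherwise replace $\Delta$ by $\alpha\Delta$ and go to Step 2.

**Algorithm 3.2** Choose $x_0$ and $\rho\in(0,1]$. Set $x_{k+1}=x_k+d_k$, with $d_k$ given by (9).

We keep the notation of Section 2; now $P=I-Q$. The analysis uses a reference set $Y\subset X$ and the distance $\tau(x)=\mathrm{dist}(x,Y)$.

**Assumption 3.1** (i) Either $Y=\{x^*\}$ and $\nu=1$, or $f$ is convex and $Y=X$.

(ii) There are constants $\kappa>0$ and $\sigma\in(\frac1{\nu+1},1]$ such that every step satisfies

$$(G+\lambda I)d=-g\ \text{ for some }\lambda\ge0,\qquad \|d\|\le\kappa\|g\|^\sigma. \tag{11}$$

We put $s=(\nu+1)\sigma-1>0$.

**Lemma 3.1** *Under Assumption 3.1(i), $Y\subset x^*+N$ and, for $x$ near $x^*$,*

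$$\|G(x)Q\|\le C\big(\|P(x-x^*)\|+\tau(x)^\nu\big). \tag{12}$$

*Proof* For $Y=\{x^*\}$ and $\nu=1$, this follows from $G(x^*)Q=0$.

Let $f$ be convex and $y\in X$. Since $f$ is constant on the segment $[x^*,y]$, we have $y-x^*\in N$. Let $v\in N$ and $y_t=(1-t)x^*+ty$ with $0<t<1$. By convexity,

$$0\le f(y_t+(1-t)\epsilon v)-f(x^*)\le(1-t)\big(f(x^*+\epsilon v)-f(x^*)\big)=O(|\epsilon|^3).$$

Hence $G(y_t)v=0$. Letting $t\to1$ gives $G(y)Q=0$, which proves (12) for $\nu=1$.

Let $\nu=2$. The nonnegative function $v^TG(\cdot)v$ vanishes at $y$, so $D^3f(y)[v,v,\cdot]=0$. By polarization, $D^3f(y)[v',v,\cdot]=0$ for all $v,v'\in N$. Taking $y$ nearest to $x$ and $\|v\|=1$, we get

$$G(x)v=D^3f(y)[P(x-y),v,\cdot]+O(\tau(x)^2).$$

Since $P(x-y)=P(x-x^*)$, (12) follows. □

The main point is that, near $x^*$, the iterates cannot leave the region

$$\Omega=\{x:\ \tau(x)>0,\ \|Pg(x)\|\le\tau(x)^{\nu+1}\}.$$

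**Lemma 3.2** *Under Assumption 3.1, there is a closed ball $U$ around $x^*$ with the following property. If $x\in\Omega\cap U$ and $d$ satisfies (11), then $x+d\in\Omega$ and*

$$\|P(x-x^*)\|\le C\tau(x)^{\nu+1},\qquad\|d\|\le C\tau(x)^{1+s}\le\tfrac12\tau(x). \tag{13}$$

*Proof* Choose $0<a\le M$ such that, near $x^*$, $\|G\|\le M$ and $v^TGv\ge a\|v\|^2$ for all $v\in N^\perp$. Write $\tau=\tau(x)$, let $y\in Y$ be nearest to $x$, and put $h=P(x-y)=P(x-x^*)$.

Let $\bar G$ be the mean of $G$ over $[y,x]$. Then $g=\bar Gh+\bar GQ(x-y)$. By (12), the last term has norm at most $C(\|h\|+\tau^\nu)\tau$. Taking the inner product with $h$ gives

$$a\|h\|\le\tau^{\nu+1}+C(\|h\|+\tau^\nu)\tau .$$

For small $U$ it follows that

$$\|h\|\le C\tau^{\nu+1},\qquad\|g\|\le C\tau^{\nu+1},\qquad\|GQ\|\le C\tau^\nu .$$

Put $\theta=a/(a+\lambda)$. If $\lambda\le2M$, then $\theta$ is bounded away from zero and we use $\|d\|\le\kappa\|g\|^\sigma$. If $\lambda>2M$, we use $\|d\|\le2\|g\|/\lambda$. In both cases

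$$\|d\|\le C\theta\tau^{1+s}, \tag{14}$$

which proves (13).

Applying $P$ to the equation in (11) gives $(PGP+\lambda I)Pd=-Pg-PGQd$. Hence

$$\|Pd\|\le\frac{\tau^{\nu+1}+C\tau^\nu\|d\|}{a+\lambda}\le C\tau^{\nu+1}. \tag{15}$$

By (12), we now have $\|G(x+td)Q\|\le C\tau^\nu$ for $0\le t\le1$. Splitting $d=Pd+Qd$, we obtain

$$\|g(x+d)-g-Gd\|\le L\|d\|\,\|Pd\|+C\tau^\nu\|d\|\le C\tau^\nu\|d\| .$$

Since $g+Gd=-\lambda d$, this estimate and (15) give

$$\|Pg(x+d)\|\le(1-\theta)\tau^{\nu+1}+C\tau^\nu\|d\| .$$

On the other hand,

$$\tau(x+d)^{\nu+1}\ge(\tau-\|d\|)^{\nu+1}\ge\tau^{\nu+1}-(\nu+1)\tau^\nu\|d\| .$$

By (14), $(C+\nu+1)\|d\|\le\theta\tau$ when $U$ is small. Therefore $x+d\in\Omega$. □

**Theorem 3.1** *Suppose that $f$ is convex, or that $X=\{x^*\}$ and $\nu=1$. Let the steps satisfy Assumption 3.1(ii), and suppose that the local error bound fails at $x^*$. Then there are a neighborhood $U$ of $x^*$ and an open set $\Omega_0$, with $x^*$ in its closure, such that every sequence which starts in $\Omega_0$ and stays in $U$ satisfies*

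$$r(x_k)\ge\big(r(x_0)^{-s}+Ck\big)^{-1/s}>0\qquad\text{for all }k. \tag{16}$$

*Such a sequence does not converge to a point of $X$ even R-linearly.*

*Proof* Take $Y=X$, so that $\tau=r$, and let $U$ be as in Lemma 3.2. Let $\Omega_0$ consist of the interior points of $U$ with $\|Pg\|<r^{\nu+1}$. By Lemma 2.2, there are arbitrarily small $z$ with $R(z)\ne0$. The corresponding points $\xi(z)$ satisfy $Pg=0$ and $r>0$, so they belong to $\Omega_0$.

By Lemma 3.2, the sequence stays in $\Omega$. Writing $r_k=r(x_k)$, we have $r_{k+1}\ge r_k(1-Cr_k^s)$ with $Cr_k^s\le1/2$. Hence $r_{k+1}^{-s}\le r_k^{-s}+C$, which gives (16). □

**Theorem 3.2** *Let $f$ be convex and let $\max\{\gamma,1-\rho\}>1/(\nu+1)$. Then Algorithm 3.1 is locally superlinearly convergent at $x^*$ if and only if the local error bound holds at $x^*$.*

*Proof* Every step solves $(G+\lambda I)d=-g$ with $\lambda\ge\|g\|^\rho$. Thus $\|d\|\le\|g\|^\gamma$ and $\|d\|\le\|g\|^{1-\rho}$. Necessity follows from Theorem 3.1 with $\sigma=\max\{\gamma,1-\rho\}$.

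Sufficiency is essentially the result of [19]. Under the error bound, the step (9) has length at most $Cr$, which is less than $\|g\|^\gamma$ near $x^*$. So it solves the first subproblem. We have $-\Phi_k(d)\ge c\|g\|^2\ge cr^2$ and $f(x_k+d)-f(x_k)\le\Phi_k(d)+Cr^3$, so the step is accepted.

By Lemma 2.3, $r_{k+1}\le Cr_k^{1+\rho}\le r_k/2$ near $x^*$, and the steps have total length at most $Cr_0$. A sequence started close to $x^*$ therefore stays close and converges to some $x_\infty\in X$. Since $r_k\le\|x_k-x_\infty\|\le Cr_k$, its Q-order is at least $1+\rho$. □

**Remark** (i) The range $\gamma\in[0.6,0.8]$ recommended in [19] is covered. On Powell's singular function, one of the test problems there, Theorem 3.1 gives an open set of starting points from which Algorithm 3.1 is asymptotically sublinear.

(ii) On convex functions, cubic regularization with weights bounded away from zero satisfies (11) with $\sigma=1/2$. So does the method of [10]. Thus, for convex $f$ with Lipschitz third derivatives, the error bound is also necessary for their local superlinear convergence.

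For nonconvex $f$, a sequence started near a degenerate minimizer may converge to another minimizer at which the error bound holds. A topological argument shows that not all sequences can do so.

**Theorem 3.3** *Let $f$ be real analytic near the local minimizer $x^*$, and let $0<\rho<1/2$. Then Algorithm 3.2 is locally superlinearly convergent at $x^*$ if and only if the local error bound holds at $x^*$. If it fails, there are starting points arbitrarily close to $x^*$ for which $x_k\to x^*$ and*

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to1. \tag{17}$$

*Proof* Sufficiency follows from Lemma 2.3 as in the preceding proof. For necessity, let $T(x)=x+d$ be the iteration map. Since $\|d\|\le\|g\|^{1-\rho}$, the map $T$ is continuous, and Assumption 3.1 holds with $Y=\{x^*\}$, $\nu=1$ and $\sigma=1-\rho$.

*Step 1: the maps $T^k$ converge uniformly near $x^*$.* We use the standard argument based on the Łojasiewicz inequality; see [1]. Put $F=f-f(x^*)$. That inequality states that $\|g\|\ge cF^{1-\beta}$ near $x^*$ for some $\beta>0$. We may assume $\beta\le1/3$.

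Near $x^*$ we have $L\|d\|\le\|g\|^\rho\le\lambda$. Marking values at $x+d$ by a subscript $+$, Taylor expansion gives

$$F-F_+\ge\tfrac12d^T(G+\lambda I)d+\tfrac13\lambda\|d\|^2\ge c\|g\|^2+\tfrac13\lambda\|d\|^2,\qquad\|g_+\|\le2\lambda\|d\| .$$

If $F_+\ge F/2$, then $F-F_+\ge\frac16\|g_+\|\|d\|\ge cF^{1-\beta}\|d\|$. If $F_+<F/2$, we use $L\|d\|^3\le3F$. In both cases

$$\|d\|\le C(F^\beta-F_+^\beta).$$

So sequences started close to $x^*$ stay in any prescribed neighborhood, and their length after iteration $k$ is at most $CF(x_k)^\beta$. Moreover, $ckF(x_k)^{2-2\beta}\le F(x_0)$. Hence $T^k$ converges uniformly near $x^*$ to a continuous map $T^\infty$ with values in $X$.

*Step 2: a degree argument.* Suppose that the error bound fails; then $N\neq\{0\}$. On a small closed ball $D\subset N$ centered at $0$, define

$$\Pi_k(z)=Q\big(T^k(\xi(z))-x^*\big),\qquad k=0,1,\dots,\infty .$$

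The map $\Pi_0$ is the identity. For $z\in\partial D$, the point $x_0=\xi(z)$ lies in $\Omega$. By Step 1 and Lemma 3.2, so do all its iterates. By (13),

$$\|\Pi_k(z)\|\ge\tau(x_k)-C\tau(x_k)^2>\|d_k\|\ge\|\Pi_{k+1}(z)-\Pi_k(z)\| .$$

Thus the linear homotopy from $\Pi_k$ to $\Pi_{k+1}$ has no zero on $\partial D$. Every $\Pi_k$ with $k<\infty$ therefore has Brouwer degree one at $0$.

If $\Pi_\infty$ had no zero on $\partial D$, it would also have degree one, and its image would contain a neighborhood of $0$ in $N$. Since $T^\infty$ takes values in $X$, the map $R$ vanishes on this image. Lemma 2.2 would then give the error bound, a contradiction.

So $\Pi_\infty(z)=0$ for some $z\in\partial D$. The sequence started at $\xi(z)$ converges to $\xi(0)=x^*$ inside $\Omega$, and (13) gives (17). □

## 4 Counterexamples

We first show that the threshold in Theorem 3.2 is sharp for both values of $\nu$.

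**Theorem 4.1** *Let $\nu\in\{1,2\}$ and $\max\{\gamma,1-\rho\}<1/(\nu+1)$. There is a strictly convex $f:R\to R$, with Lipschitz continuous derivative of order $\nu+1$, such that the local error bound fails at its minimizer $0$ and Algorithm 3.1 is locally superlinearly convergent there.*

*Proof* Choose $p>\nu$ with $\gamma(p+1)<1$ and $\rho(p+1)>p$. For $j\ge j_0$, with $j_0$ large, put

$$a_j=1/j!,\qquad s_j=a_j^p,\qquad b_j=s_{j-1}^{1/\nu},$$

$$I_j=[a_{j+1}+b_{j+1},\,a_j],\qquad J_j=[a_j,\,a_j+b_j].$$

Call a sequence *negligible* if it is $O(j^{-m})$ for every $m$. Every positive power of $a_j$ is negligible, and so is $b_j/a_j$. In particular, $I_j\supset[a_j/2,a_j]$.

Fix a smooth nondecreasing function $\chi$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $f$ be the even function with $f(0)=f'(0)=f''(0)=0$ and

$$f''=s_j\ \text{ on }I_j,\qquad f''(x)=s_j+(s_{j-1}-s_j)\,\chi\Big(\frac{x-a_j}{b_j}\Big)\ \text{ on }J_j\ \ (j>j_0).$$

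Set $f''=s_{j_0}$ beyond $a_{j_0}$. Then $f''$ is positive and nondecreasing on $(0,\infty)$. Its derivative of order $\nu$ is bounded there, and its derivatives of lower order tend to zero at $0$. So $f$ has the stated smoothness. Since $f''(0)=0$, the error bound fails. We also have

$$\tfrac12s_ja_j\le g(a_j)\le s_ja_j. \tag{18}$$

Let $x\in[a_{j+1},a_j]$ with $j$ large, and put $\mu=g(x)^\rho$. The ratio $\mu/s_j\le a_j^{\rho(p+1)-p}$ is negligible. Since $g(x)\le xf''(x)$, the unconstrained step $d=-g(x)/(f''(x)+\mu)$ lies in $(-x,0)$. It is feasible, because $g(x)^\gamma\ge(a_{j+1}^{p+1}/2)^\gamma\ge a_j$. It is accepted, because the monotonicity of $f''$ gives $f(x+d)-f(x)\le\Phi(d)$. There are two cases.

*Case 1: $x\in J_{j+1}$.* By (18),

$$|d|\ge\frac{g(a_{j+1})}{2s_j}\ge\tfrac14a_{j+1}(j+1)^{-p}>b_{j+1}.$$

Hence $0<x+d<a_{j+1}$.

*Case 2: $x\in I_j$.* The quantity $x-g(x)/s_j$ is constant on $I_j$. Evaluating it at the left endpoint, we get

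$$x+d=a_{j+1}-\frac{g(a_{j+1})}{s_j}+O(b_{j+1})+O(a_j\mu/s_j).$$

By (18), $g(a_{j+1})/s_j$ lies between $\frac12a_{j+1}(j+1)^{-p}$ and $a_{j+1}(j+1)^{-p}$. The two error terms are negligible multiples of $a_{j+1}$. Hence $x+d\in[a_{j+1}/2,a_{j+1}]\subset I_{j+1}$.

A sequence started at a small $x_0>0$ is therefore positive and decreasing. If it enters some $I_j$, its subsequent terms lie in $[a_i/2,a_i]$ for $i=j+1,j+2,\dots$. Otherwise it visits intervals $J_j$ with strictly increasing indices. In both cases $x_{k+1}/x_k\to0$. Negative starting points are symmetric. □

This function is not analytic. For Newton's method applied to (2), however, even a polynomial map can violate the converse. In the following example, three auxiliary unknowns record the previous step, and the last equation uses this record to remove the slow part of the iteration.

Let $x=(z,u_1,u_2,u_3)\in R^4$, and put

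$$w_1=u_1+z^2,\qquad w_2=u_2+z^3,\qquad w_3=u_3+z^5,$$

$$A(w)=w_1^{14}+w_2^{10}+w_3^6,\qquad B(w)=-\tfrac{21}2w_1^{12}w_3+\tfrac{35}9w_1^{10}w_2^3+\tfrac{196}{39}w_1^{13}w_2 .$$

Define

$$H(x)=\big(w_1,\ w_2,\ w_3,\ z^{31}+A(w)z+B(w)\big). \tag{19}$$

**Theorem 4.2** *The origin is the only zero of (19) and the only point at which $H'$ is singular. The local error bound fails there. Nevertheless, there is $C>0$ such that, from every $x_0$ close enough to $0$, Newton's method converges to $0$ and*

$$\|x_{k+1}\|\le C\|x_k\|^2\qquad\text{for all }k\ge2 .$$

*Proof* The map $x\mapsto(z,w)$ is a diffeomorphism fixing the origin, so $\|x\|$ and $\|(z,w)\|$ are comparable near $0$. On the curve $w=0$ we have $\|H\|=|z|^{31}$. Moreover,

$$|\det H'|=D:=A(w)+31z^{30}.$$

This proves the first two sentences of the theorem.

*Step 1: the Newton step.* Let $x\neq0$, let $x^+$ be the next iterate, and put $\Delta=z^+-z$. The first three Newton equations say that the linearized change of $w$ is $-w$. The new values of $w$ are therefore the Taylor remainders of $z^2$, $z^3$ and $z^5$:

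$$w_1^+=\Delta^2,\qquad w_2^+=\Delta^2(3z+\Delta),\qquad w_3^+=\Delta^2(10z^3+10z^2\Delta+5z\Delta^2+\Delta^3). \tag{20}$$

Put

$$S(w)=\tfrac13w_1^{10}\big(27w_1^2w_3-10w_2^3-14w_1^3w_2\big).$$

The monomials of $B$ have degrees $13$, $13$ and $14$, which gives $w^T\nabla B-B=-14S$. The fourth Newton equation reads

$$z^{31}+Az+B-w^T(z\nabla A+\nabla B)+D\Delta=0.$$

Solving it, we obtain

$$z^+=\frac{14\big(zw_1^{14}-S(w)\big)+z\big(10w_2^{10}+6w_3^6+30z^{30}\big)}{D}. \tag{21}$$

*Step 2: the first step is small.* We have $|w_1|\le A^{1/14}$, $|w_2|\le A^{1/10}$ and $|w_3|\le A^{1/6}$. The three numbers

$$\tfrac{12}{14}+\tfrac16,\qquad\tfrac{10}{14}+\tfrac3{10},\qquad\tfrac{13}{14}+\tfrac1{10}$$

exceed one. Hence $S=o(A)$ as $w\to0$. By (21), $z_1\to0$ as $x_0\to0$.

*Step 3: an identity at all later iterates.* With $b=3z+\Delta$, expansion gives

$$27(10z^3+10z^2\Delta+5z\Delta^2+\Delta^3)=10b^3+15b\Delta^2+2\Delta^3 .$$

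By (20), it follows that

$$27(w_1^+)^2w_3^+-10(w_2^+)^3-14(w_1^+)^3w_2^+=\Delta^8(b+2\Delta)=3z^+(w_1^+)^4 .$$

Thus $S(w)=zw_1^{14}$ at $x_k$ for every $k\ge1$. We may assume $x_k\ne0$, since otherwise the iteration has terminated. Then (21) becomes

$$z_{k+1}=t_kz_k,\qquad t_k=\frac{10w_2^{10}+6w_3^6+30z^{30}}{D}\bigg|_{x_k}\ge0. \tag{22}$$

*Step 4: contraction.* For $k\ge1$, put $\Delta_k=z_k-z_{k-1}$ and $\omega_k=\max\{|z_k|,|\Delta_k|\}$. Suppose that $\omega_k\le1$. By (20), at $x_k$ we have

$$D\ge\max\{\Delta_k^{28},\omega_k^{30}\},\qquad w_2^{10}\le C\Delta_k^{20}\omega_k^{10},\qquad w_3^6\le C\Delta_k^{12}\omega_k^{18}. \tag{23}$$

Taking weighted geometric means in the first inequality gives $D\ge\Delta_k^{20}\omega_k^{60/7}$ and $D\ge\Delta_k^{12}\omega_k^{120/7}$. Therefore

$$t_k\le\tfrac{30}{31}+C\omega_k^{6/7}\le\tfrac{31}{32}$$

when $\omega_k$ is small. In that case (22) gives

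$$\omega_{k+1}\le|z_k|\le\omega_k,\qquad|\Delta_{k+1}|\ge\tfrac1{32}|z_k|\ge\tfrac1{32}\omega_{k+1}. \tag{24}$$

By Step 2, $\omega_1$ is small. So these estimates hold for all $k\ge1$ by induction. In particular $z_k\to0$, and $x_k\to0$ by (20).

*Step 5: the quadratic rate.* Let $k\ge2$. By (24), $\omega_k\le32|\Delta_k|$. Then (22) and (23) give

$$t_k\le C\omega_k^{30}/\Delta_k^{28}\le C\Delta_k^2=Cw_1(x_k).$$

Hence $|z_{k+1}|\le C|z_k|\,w_1(x_k)\le C\|x_k\|^2$. By (20) and (24), we also have $\|w(x_{k+1})\|\le Cz_k^2\le C\|x_k\|^2$. □

**Remark** The root of (19) has multiplicity 31. On the curve $w=0$, the first step multiplies $z$ by $30/31$, in agreement with Theorem 2.1. The example shows that the hypothesis of that theorem cannot be weakened by exempting the first two steps, even for polynomial maps.

## 5 Conclusion and Discussions

For LC² objectives with a super-regular solution set, the local error bound is exactly the condition under which trust region steps of length $O(r)$ can contract $r$ uniformly by a factor below $1/2$. When the step is bounded by a sufficiently high power of the gradient, the error bound is also necessary for local superlinear convergence in the nonuniform sense. We proved this for convex functions, for strict minimizers and, in the case of Algorithm 3.2, for all analytic functions. Section 4 shows that some restriction on the step is needed for such a result.

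Two questions remain open. The first is the boundary case $\max\{\gamma,1-\rho\}=1/(\nu+1)$ in Theorem 3.2. The second concerns the classical trust region method on convex analytic functions. We do not know whether its local superlinear convergence, in the sense of Definition 3.1, implies the error bound. Neither example settles this, since the function in Theorem 4.1 is not analytic and the map (19) is not a gradient.
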